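# On Information Asymmetry and Independent Q-Learning: Exact Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents play a finite discounted Markov game, and the second sees the action of the first before acting. Each runs unmodified Q-learning on its own observations and rewards. We prove that in every zero-sum game of this kind, including every turn-based zero-sum stochastic game, both tables converge almost surely to the minimax Q-functions. The greedy policies form an exact Nash equilibrium after finitely many rounds. The result holds for any asymptotically greedy rule that explores enough, under a mild regularity condition on the step sizes. It extends to an open class of general-sum games. Some regularity is necessary: the Robbins–Monro conditions alone suffice for discount factors below $(3-\sqrt5)/2$ and not above it, and the classical harmonic step size can cycle forever in a game with two states.

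## I. Introduction

*Information asymmetry.* In many interactions one party acts after seeing what the other has done. An attacker inspects a defence, a secondary user senses a channel, or a player answers a move on a board. Tampubolon, Ceribasic and Boche [1] model this by a Markov game between a *localized agent* (LA), which sees the state, and a *globalized agent* (GA), which also sees LA's current action.

*Reinforcement learning.* Q-learning finds an optimal policy of an unknown Markov decision process (MDP). Its convergence theorem [2], [3] asks only that the step sizes applied to each table entry satisfy the Robbins–Monro conditions.

*Multi-agent learning.* The simplest multi-agent method gives each agent its own Q-learner [4], [5]. Each agent then changes the environment of the other, and the single-agent theorem no longer applies. Convergence results for stochastic games therefore usually modify the algorithm.

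*Problem formulation.* The thesis of [1] is that information asymmetry can stabilize independent Q-learning and lead it to equilibrium. Joint convergence is proved there for a rule, GAQL, in which GA evaluates the future as if LA would repeat its current action forever. The limit of that rule need not be an equilibrium (Remark 2). Ordinary Q-learning for GA, called EIGAQL in [1], is analysed only against a stationary LA. This leaves the central question open:

> *Do two ordinary Q-learners, one of which sees the other's action, learn an equilibrium while both are learning?*

### Our Contributions

We answer the question affirmatively for all zero-sum games and all discount factors (Theorems 1 and 3). The agents may explore differently and learn at unrelated polynomial rates. Neither needs to know that the game is zero-sum.

Theorem 1 also covers general-sum games in which an agent's mistake cannot help the other agent too much. Its threshold is sharp: beyond it, the learners can sustain collusion (Proposition 7).

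For zero-sum games with optimistic initial tables, we give a polynomial bound on the total cost of both agents' mistakes. It needs no assumption on the transitions (Theorem 4).

Finally, we show that the single-agent step-size theory does not carry over. The Robbins–Monro conditions stop being sufficient at $\beta=(3-\sqrt5)/2$ (Theorem 5). For the step size $\kappa/N$, where $N$ counts visits, the critical $\kappa$ is $1/(1-\beta)$ up to a logarithmic factor (Theorem 6).

### Relation to Prior Works

**Game-aware Q-learning:** Minimax-Q and its turn-based versions [6], [7], [10], Nash-Q [8] and Friend-or-Foe Q [9] put a model of the opponent's objective into the update. Here each agent maximizes only over its own actions.

**Independent learning:** Leslie and Collins [11] treat matrix games and divide the step size by the probability of the played action. Sayin et al. [12] extend this to zero-sum Markov games by adding a value estimate on a slower timescale. Other methods use nested loops [13], an actor with two critics [14], phases of frozen policies [15], or finite-horizon epochs [16]. The result of [17] for unequal learning rates bounds the discount factor in terms of their ratios. These works allow simultaneous moves, which we do not. To our knowledge, convergence of two unmodified Q-learners in all turn-based zero-sum stochastic games has not been proved before.

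**General-sum games:** A turn-based game may have no deterministic stationary equilibrium [18], and finding a stationary one is PPAD-hard [19]. A theorem about deterministic greedy policies must therefore restrict the payoffs.

**Techniques:** We separate the noise from the iterates as in [3], and our exploration condition follows [20]. Summing errors along the trajectory comes from the regret analysis of optimistic Q-learning [21], applied to games in [22]. We combine the two agents' estimates by a small-gain argument [23]. Condon [24] showed that alternating best responses can cycle, which is the idea behind Theorem 5(b).

### Structure of Our Work

- Section II describes the game and the learning rule.
- Section III states the convergence theorem.
- Section IV treats the quality of the learned policies.
- Section V shows why the assumptions are needed.
- Section VI concludes, and the Appendix contains the longer proofs.

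### Basic Notions and Notations

The index $i\in\{\mathrm{lo},\mathrm{gl}\}$ denotes an agent, and $x_+=\max(x,0)$. An $\varepsilon$-greedy agent acts uniformly at random with probability $\varepsilon$ and otherwise maximizes its table. When the agents share a discount factor $\beta$, we write $H=1/(1-\beta)$.

## II. Model Description

### A. The LA-GA Markov Game

The state space $\mathcal S$ is finite. In round $t$, LA observes $X^{\rm lo}_t=S_t$ and chooses $A_t$. Then GA observes $X^{\rm gl}_t=(S_t,A_t)$ and chooses $B_t$. The action sets are finite and may depend on the mover's observation. We write
$$Z^{\rm lo}_t=(S_t,A_t),\qquad Z^{\rm gl}_t=(S_t,A_t,B_t).$$
Agent $i$ receives $r^i(Z_t^{\rm gl})$ and has discount factor $\beta_i\in(0,1)$.

Next, $(C_{t+1},S_{t+1})\in\{0,1\}\times\mathcal S$ is drawn from a distribution depending on $Z_t^{\rm gl}$. If $C_{t+1}=0$, the episode ends and $S_{t+1}$ starts a new one. Payoffs are discounted sums within an episode. The model of [1] is the case $C\equiv1$. Put
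$$(Pf)(z)=\mathbb E\big[C_{t+1}f(S_{t+1})\mid Z^{\rm gl}_t=z\big].$$

The game is *zero-sum* if $r^{\rm gl}=-r^{\rm lo}$ and $\beta_{\rm lo}=\beta_{\rm gl}=\beta$. Turn-based games are the special case in which only one agent has a choice in each state.

A pair of stationary policies is an *equilibrium* if each is optimal against the other from every observation of its agent, among all history-dependent strategies.

### B. Security Values, Mistakes and Gifts

The *security Q-function* $q^i$ describes what agent $i$ can guarantee. These functions are the unique solutions of the contractive systems
$$q^{\rm lo}(s,a)=\min_b\,[r^{\rm lo}+\beta_{\rm lo}Pv^{\rm lo}](s,a,b),\qquad v^{\rm lo}(s)=\max_a q^{\rm lo}(s,a),$$
$$q^{\rm gl}=r^{\rm gl}+\beta_{\rm gl}Pu,\qquad v^{\rm gl}(s,a)=\max_b q^{\rm gl}(s,a,b),\qquad u(s)=\min_a v^{\rm gl}(s,a).$$

The *mistake* in an action is the security value that the mover gives up:
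$$\Delta^{\rm lo}(s,a)=v^{\rm lo}(s)-q^{\rm lo}(s,a),\qquad \Delta^{\rm gl}(s,a,b)=v^{\rm gl}(s,a)-q^{\rm gl}(s,a,b).$$
The *gift* in an action is the security value that the other agent gains:
$$\chi^{\rm lo}(s,a)=v^{\rm gl}(s,a)-u(s),\qquad \chi^{\rm gl}(s,a,b)=[r^{\rm lo}+\beta_{\rm lo}Pv^{\rm lo}](s,a,b)-q^{\rm lo}(s,a).$$
All four functions are nonnegative.

**Definition 1.** The *gain* $\lambda_i$ is the smallest $\lambda\ge0$ with $\chi^i\le\lambda\Delta^i$ entrywise. It is infinite if no such $\lambda$ exists.

In a zero-sum game, substitution gives $u=-v^{\rm lo}$ and $v^{\rm gl}=-q^{\rm lo}$. The $q^i$ are then the minimax Q-functions, and
$$\chi^i=\Delta^i,\qquad\text{so that }\lambda_i\le1. \tag{1}$$

### C. Game Learning Model

Each agent keeps a table $Q^i_t$ with arbitrary initial values. Let $V^i_t(x)=\max Q^i_t(x,\cdot)$. On receiving its next observation, and before acting on it, agent $i$ performs Watkins' update
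$$Q^i_{t+1}(Z^i_t)=(1-\gamma^i_t)\,Q^i_t(Z^i_t)+\gamma^i_t\big[r^i(Z^{\rm gl}_t)+\beta_iC_{t+1}V^i_t(X^i_{t+1})\big]. \tag{2}$$
Other entries are unchanged. In the terminology of [1], LA runs LAQGI and GA runs EIGAQL.

Let $\mathcal F^i_t$ be the history up to and including the move of agent $i$ in round $t$. The step size $\gamma_t^i\in(0,1]$ is $\mathcal F^i_t$-measurable. By (2), the tables are bounded by a deterministic constant.

The *exploration gap* is $g^i_t=V^i_t(X^i_t)-Q^i_t(Z^i_t)\ge0$. We write $\bar g^i_t$ for its conditional expectation given the history just before that move.

## III. LA-GA Q-Learning – Convergence Result

**Assumption 1 (Robbins–Monro).** For each $i$ and each entry $z$,
$$\sum_t\gamma^i_t\mathbf 1\{Z^i_t=z\}=\infty,\qquad \sum_t(\gamma^i_t)^2<\infty.$$

**Assumption 2 (Asymptotic greediness).** $\bar g^i_t\to0$ for both agents.

Assumption 2 holds for $\varepsilon_t$-greedy play with $\varepsilon_t\to0$, and for Boltzmann play with vanishing temperature.

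**Assumption 3 (Regular step sizes).** Each agent has one of the following types, with a constant $c_i\in[0,1)$.

- *Time-based:* $\gamma^i_t$ is nonincreasing in $t$. We set $c_i=0$.
- *Count-based:* for each entry, the successive step sizes $\alpha_1,\alpha_2,\dots$ applied to it satisfy $1/\alpha_n-1/\alpha_{n-1}\le c_i$ for all large $n$.

If both agents are time-based, then $\gamma^{\rm lo}_t/\gamma^{\rm gl}_t$ is eventually monotone.

For $\alpha_n=\kappa(n+n_0)^{-p}$ with $p<1$, the constant $c_i$ can be taken arbitrarily small. For $p=1$ it is $1/\kappa$.

**Theorem 1.** *Suppose that the gains are finite and that*
$$\beta_i<1-c_i\ \text{ for both } i,\qquad \beta_{\rm gl}\lambda_{\rm lo}\lambda_{\rm gl}<(1-c_{\rm lo})(1-c_{\rm gl}). \tag{3}$$
*Then, almost surely on the event that Assumptions 1–3 hold,*
$$Q^{\rm lo}_t\to q^{\rm lo}\qquad\text{and}\qquad Q^{\rm gl}_t\to q^{\rm gl}.$$
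*In particular, this holds in every zero-sum game if $(1-c_{\rm lo})(1-c_{\rm gl})>\beta$.*

The proof is given in Appendix A. The next statement shows that the agents can meet the assumptions without coordinating their learning rates. Call the game *communicating* if every state can be reached from every other under some sequence of actions.

**Corollary 2.** *Let the game be communicating and zero-sum, and let both agents be $\varepsilon_t$-greedy with $\varepsilon_t=1/\ln(t+3)$. Let agent $i$ use the step size $\kappa_i(n+n_i)^{-p_i}\le1$ with $p_i\in(\frac12,1)$, where it may take $n$ to be either the time or the visit count. Then both tables converge almost surely to the minimax Q-functions.*

*Proof.* In any $|\mathcal S|$ consecutive rounds ending at $t$, each triple $(s,a,b)$ is played with conditional probability at least a constant times $\varepsilon_t^{2|\mathcal S|}$. The conditional Borel–Cantelli lemma, in its form for bounded nonnegative summands, gives Assumption 1. Assumptions 2 and 3 hold with arbitrarily small $c_i$. ∎

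**Remark 1.** For time-based steps, or count-based steps with $p<1$, condition (3) reduces to $\beta_{\rm gl}\lambda_{\rm lo}\lambda_{\rm gl}<1$. This holds for all general-sum games close enough to a zero-sum game with unique optimal actions. Indeed, under a small perturbation the optimal action keeps $\Delta^i=\chi^i=0$, and $\chi^i/\Delta^i$ stays close to $1$ on the other actions.

The proof does not use a maximum-norm contraction of the joint dynamics. Each table eventually dominates its security Q-function up to a vanishing error. A greedy mistake therefore requires an overestimated entry. Overestimates are created by the opponent's gifts and are used up when the entry is played. Summed over time, each agent's mistakes are thus bounded by the gifts it receives, and (3) makes both sums finite.

## IV. Optimality Analysis

**Theorem 3.** *Under the conditions of Theorem 1, there is almost surely a finite time after which every pair of greedy policies for $(Q^{\rm lo}_t,Q^{\rm gl}_t)$ is an equilibrium.*

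*Proof.* There are finitely many entries, so eventually every greedy action has $\Delta^i=0$. Since the gains are finite, it also has $\chi^i=0$. Against a policy whose gifts vanish, the equation defining $q^i$ is the Bellman optimality equation of the MDP faced by agent $i$. Hence every policy with $\Delta^i=0$ is optimal in that MDP. ∎

The asymmetry is essential here. In matching pennies with simultaneous moves, no pair of deterministic policies is an equilibrium.

The same accounting gives a finite-time guarantee without any exploration assumption. It is proved in Appendix B.

**Theorem 4.** *Consider a zero-sum game with $C\equiv1$, $|r^{\rm lo}|\le1$ and $N$ triples $(s,a,b)$. Let both agents start from $Q^i_0\equiv H$, act greedily, and use constant step sizes $\gamma_i$. Put $\iota=\ln(8NT/\delta)$. With probability at least $1-\delta$,*
$$\sum_{t<T}\big[\Delta^{\rm lo}(Z^{\rm lo}_t)+\Delta^{\rm gl}(Z^{\rm gl}_t)\big]\le KH^2\sum_i\Big(\frac N{\gamma_i}+T\sqrt{\gamma_i\iota}\Big),$$
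*where $K$ is an absolute constant. For $T\ge N$ and $\gamma_i=(N/T)^{2/3}$, the bound is $O(H^2N^{1/3}T^{2/3}\sqrt\iota)$.*

**Remark 2.** GAQL [1] uses $(S_{t+1},A_t)$ in place of $(S_{t+1},A_{t+1})$ in (2). Lemma 5 and Theorem 6 of [1] assert that its greedy policy is a best reply to LA's deterministic policy. This can fail.

Take a zero-sum game with states and actions in $\{0,1\}$ and $\beta=\frac12$. In state $0$, GA receives $10a$ and the next state is $b$. In state $1$, GA receives $1-2a$ and the next state is $0$. LA's best reply to every policy is $a=s$. GAQL evaluates $a=0$ as if it were repeated forever, so it chooses $b=1$ in state $0$. This gives GA the value $-2/3$, whereas $b=0$ gives $0$. Our proofs use no result of [1].

## V. Necessity of the Assumptions

The results of this section are proved in Appendix C. The first determines, apart from one boundary value, when Assumption 3 can be dropped.

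**Theorem 5.** *Let $\beta_*=(3-\sqrt5)/2$.*

*(a) If $\beta<\beta_*$, then Assumptions 1 and 2 alone imply $Q_t^i\to q^i$ almost surely in every zero-sum game.*

*(b) If $\beta>\beta_*$, there are a communicating zero-sum game with $C\equiv1$, initial tables, deterministic nonincreasing step sizes and $\varepsilon_t$-greedy policies with the following property. With probability at least $\frac12$, Assumptions 1 and 2 hold and the tables do not converge.*

The step sizes in (b) have an oscillating ratio. Failure also occurs with standard schedules. Let $N_t(z)$ be the number of visits to $z$ before round $t$. Suppose that GA is time-based and LA uses $\kappa/(N_t(Z^{\rm lo}_t)+n_0)$. Theorem 1 covers every zero-sum game when $\kappa>H$, and this is nearly best possible.

**Theorem 6.** *Let $H\ge100$ and $1\le\kappa\le H/(120\ln H)$. There are an episodic zero-sum game with two states and initial tables such that the following holds for all large $n_0$. Let LA be $(t+n_0)^{-1/8}$-greedy with step size $\kappa/(N_t(Z^{\rm lo}_t)+n_0)$. Let GA be greedy with step size $(t+n_0)^{-3/4}$. Then, with probability at least $\frac12$:*

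- *Assumptions 1 and 2 hold;*
- *LA's table does not converge;*
- *the fraction of rounds in which LA makes a mistake tends to one.*

Finally, the bound on the gains cannot be relaxed.

**Proposition 7.** *Let $\beta\lambda_{\rm lo}\lambda_{\rm gl}>1$. There is a game with these finite gains and common discount factor $\beta$ that has a strict equilibrium paying both agents more than their security values. Two Q-learners satisfying Assumptions 1–3, with arbitrarily small $c_i$, can keep it as their greedy policy pair forever with probability at least $\frac12$.*

## VI. Conclusion and Future Work

When one agent sees the other's action, ordinary independent Q-learning solves every zero-sum Markov game. The step sizes need more regularity than in the single-agent theory, and the harmonic visit-count rule can fail.

Common-payoff games generally have infinite gains and are not covered. Whether Assumptions 1–3 give convergence there is left open. So are the boundary case of Theorem 5 and the logarithmic gap in Theorem 6.

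## VII. Appendix

### A. Missing Proofs in Section III

We work on the event where the assumptions hold and discard null sets. For a real sequence $f$, define tables $y_t=(\Phi^if)_t$ by $y_0=0$ and
$$y_{t+1}(z)=(1-\psi_t(z))\,y_t(z)+\psi_t(z)f_t,\qquad \psi_t(z)=\gamma^i_t\mathbf 1\{Z^i_t=z\}.$$
The operator $\Phi^i$ is linear and monotone.

Call $f$ *negligible for agent $i$* if $f_t=\xi_t+o(1)$, where $\xi_t$ is bounded, is $\mathcal F^i_{t+1}$-measurable, and satisfies $\mathbb E[\xi_t\mid\mathcal F^i_t]=0$.

**Lemma 8.** *Under Assumption 1, the following hold for every entry $z$.*

1. *All limit points of $(\Phi^if)_t(z)$ lie in $[\liminf f,\limsup f]$.*
2. *If $\sum_t\psi_t(z)f_t$ converges, then $(\Phi^if)_t(z)\to0$.*
3. *If $f$ is negligible, then $(\Phi^if)_t(z)\to0$.*

*Proof.* We have $(\Phi^if)_t(z)=\sum_{k<t}\pi_{k,t}\psi_k(z)f_k$, where $\pi_{k,t}=\prod_{k<l<t}(1-\psi_l(z))$. The numbers $\pi_{k,t}\in[0,1]$ increase in $k$ and tend to zero for fixed $k$. The weights $\pi_{k,t}\psi_k(z)$ have sum tending to one, which gives 1.

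By summation by parts, the terms with $k\ge k_0$ contribute at most twice the supremum of the absolute partial sums of $\sum_{k\ge k_0}\psi_k(z)f_k$. This gives 2.

The martingale $\sum_t\psi_t(z)\xi_t$ converges almost surely where $\sum_t\psi_t(z)^2<\infty$. So 3 follows from 1 and 2. ∎

Define
$$e^i_t=Q^i_t-q^i,\qquad w^i_t=V^i_t(X^i_t)-v^i(X^i_t),\qquad \Delta^i_t=\Delta^i(Z^i_t).$$
Then $\min_ze^i_t(z)\le w^i_t\le\max_ze^i_t(z)$, and
$$w^i_t+\Delta^i_t=e^i_t(Z^i_t)+g^i_t. \tag{4}$$
Subtracting $q^i$ from (2) gives
$$e^i_{t+1}(Z^i_t)=(1-\gamma^i_t)\,e^i_t(Z^i_t)+\gamma^i_t\big[h^i_t+\beta_iC_{t+1}w^i_{t+1}+\nu^i_t\big], \tag{5}$$
where the received gifts are
$$h^{\rm lo}_t=\chi^{\rm gl}(Z^{\rm gl}_t),\qquad h^{\rm gl}_t=\beta_{\rm gl}C_{t+1}\chi^{\rm lo}(Z^{\rm lo}_{t+1}).$$
With $u^{\rm lo}=v^{\rm lo}$ and $u^{\rm gl}=u$, the remainder is
$$\nu^i_t=\beta_i\big[C_{t+1}u^i(S_{t+1})-(Pu^i)(Z^{\rm gl}_t)\big]+\beta_iC_{t+1}(V^i_t-V^i_{t+1})(X^i_{t+1}).$$
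Its first term is a bounded martingale difference and its second is $O(\gamma^i_t)$. Thus $\nu^i$ is negligible. The influence of the initial table also vanishes, so
$$e^i_t=\Big(\Phi^i\big[h^i_k+\beta_iC_{k+1}w^i_{k+1}\big]_{k\ge0}\Big)_t+o(1). \tag{6}$$

**Lemma 9.** *Under Assumption 1, $\liminf_t\min_ze^i_t(z)\ge0$. Hence $\liminf_tw^i_t\ge0$.*

*Proof.* Call the first lower limit $m$. It is finite. Since $h^i\ge0$, equation (6) and Lemma 8 give $m\ge\beta_i\min(m,0)$. ∎

**Lemma 10.** *Under Assumption 3, there is a positive nonincreasing sequence $\rho$ such that $\rho\ge\gamma^j$ for at least one agent $j$ and the following holds for both agents. If $f\ge0$ and $y=\Phi^if$, then*
$$(1-c_i)\sum_{t\le T}\rho_t\,y_t(Z^i_t)\le\sum_{t\le T}\rho_tf_t+O(1),$$
*where the last term may depend on the sample path but not on $T$.*

*Proof.* If both agents are count-based, take $\rho\equiv1$. If exactly one agent $j$ is time-based, take $\rho=\gamma^j$. If both are, take $\rho=\gamma^j$ for an agent whose step size, divided by the other's, is eventually nonincreasing.

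Fix an entry $z$ of agent $i$, with visit times $t_1<t_2<\cdots$. Put $b_n=\rho_{t_n}/\gamma^i_{t_n}$. For all large $n$,
$$b_n-b_{n-1}\le c_i\rho_{t_n}.$$
Indeed, for a time-based agent the left side is nonpositive. For a count-based agent it is at most $\rho_{t_n}(1/\alpha_n-1/\alpha_{n-1})$.

Let $Y_n\ge0$ be the value of $y(z)$ after $n-1$ updates. Then
$$\sum_{n\le m}\rho_{t_n}(Y_n-f_{t_n})=\sum_{n\le m}b_n(Y_n-Y_{n+1})\le b_1Y_1+\sum_{2\le n\le m}(b_n-b_{n-1})Y_n.$$
The right side is at most $c_i\sum_{n\le m}\rho_{t_n}Y_n+O(1)$. Now sum over the finitely many entries. ∎

*Proof of Theorem 1.* Choose $\theta\in(0,1)$ with
$$\beta_{\rm gl}\lambda_{\rm lo}\lambda_{\rm gl}<\theta^2(1-c_{\rm lo})(1-c_{\rm gl}). \tag{7}$$
Let $\eta>0$ be rational and so small that $2\eta\le(1-\theta)\Delta^i(z)$ whenever $\Delta^i(z)>0$.

*Step 1: removing noise and exploration.* Put
$$I^i_t=\mathbf 1\{g^i_t\le(1-\beta_i)\eta/2\},\qquad d^i_t=I^i_t\Delta^i_t,\qquad \omega^i_t=I^i_t(w^i_t-\eta)_+.$$
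Define the nonnegative sequences
$$f^{\rm lo}_t=\lambda_{\rm gl}d^{\rm gl}_t+\beta_{\rm lo}\omega^{\rm lo}_{t+1},\qquad f^{\rm gl}_t=\beta_{\rm gl}\lambda_{\rm lo}d^{\rm lo}_{t+1}+\beta_{\rm gl}\omega^{\rm gl}_{t+1},$$
and let $y^i=\Phi^if^i\ge0$.

Let $J^i_t$ be the sum of the indicators $1-I$ of the two moves that follow agent $i$'s move in round $t$. By Markov's inequality and Assumption 2, the conditional mean of each indicator, given the history just before its move, tends to zero. Subtracting these means shows that $J^i$ is negligible for agent $i$.

By the definition of the gains and the boundedness of the tables, there is a constant $K$ with
$$h^i_t+\beta_iC_{t+1}w^i_{t+1}\le f^i_t+\beta_i\eta+KJ^i_t.$$
Hence (6) gives, entrywise,
$$e^i_t\le y^i_t+\beta_i\eta+o(1). \tag{8}$$

*Step 2: a mistake requires an overestimate.* We claim that for all large $t$,
$$y^i_t(Z^i_t)\ge\omega^i_t+\theta d^i_t. \tag{9}$$
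This is trivial if $I^i_t=0$. Otherwise (4) and (8) give $y^i_t(Z^i_t)\ge\Delta^i_t+w^i_t-\eta$ for large $t$.

If $\Delta^i_t=0$, then (9) follows because $y^i\ge0$. If $\Delta^i_t>0$, we use $w^i_t\ge-\eta$ from Lemma 9. It gives $w^i_t-\eta\ge\omega^i_t-2\eta$, and $\Delta^i_t-2\eta\ge\theta\Delta^i_t$ by the choice of $\eta$.

*Step 3: summing over time.* Put $M^i_T=\sum_{t\le T}\rho_td^i_t$ and $W^i_T=\sum_{t\le T}\rho_t\omega^i_t$. Since $\rho$ is nonincreasing, every bounded sequence $x\ge0$ satisfies
$$\sum_{t\le T}\rho_tx_{t+1}\le\sum_{t\le T}\rho_tx_t+\rho_0\sup_t x_t.$$
Lemma 10 and (9) therefore yield
$$(1-c_{\rm lo}-\beta_{\rm lo})W^{\rm lo}_T+\theta(1-c_{\rm lo})M^{\rm lo}_T\le\lambda_{\rm gl}M^{\rm gl}_T+O(1),$$
$$(1-c_{\rm gl}-\beta_{\rm gl})W^{\rm gl}_T+\theta(1-c_{\rm gl})M^{\rm gl}_T\le\beta_{\rm gl}\lambda_{\rm lo}M^{\rm lo}_T+O(1).$$
The coefficients of $W^i_T$ are positive by (3). Drop those terms and substitute one inequality into the other. By (7), both $M^i_T$ are bounded. Then both $W^i_T$ are bounded as well. Thus $\sum_t\rho_tf^i_t<\infty$ for both agents.

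*Step 4: convergence of every entry.* Take $j$ with $\gamma^j\le\rho$. Lemma 8(2) gives $y^j_t\to0$, so (8) gives $\limsup_t\max_ze^j_t(z)\le\eta$. Letting $\eta\to0$ and using Lemma 9, we obtain $e^j_t\to0$.

By (4), we now have $\Delta^j_t=g^j_t+o(1)$. By Assumption 2, the gifts $h^i$ received by the other agent $i$ are therefore bounded above by a negligible sequence. Put $E_i=\limsup_t\max_ze^i_t(z)\ge0$. Equation (6) gives $E_i\le\beta_iE_i$, so $e^i_t\to0$.

The statement about zero-sum games follows from (1). ∎

### B. Missing Proofs in Section IV

*Proof of Theorem 4.* All tables lie in $[-H,H]$ and all mistakes are at most $2H$. We may therefore assume $T\ge1/\gamma_i$ for both agents.

After $m$ visits to an entry, the martingale part of $\Phi^i\nu^i$ is a sum of $m$ martingale differences bounded by $2H$. Their weights are $\gamma_i(1-\gamma_i)^{m-l}$, whose squares sum to at most $\gamma_i$. The other part of $\nu_t^i$ is at most $2H\gamma_i$ in absolute value.

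Apply the Azuma–Hoeffding inequality to these sums and to the unweighted sum, with a union bound over agents, entries and $m\le T$. With probability at least $1-\delta$,
$$\max_{t\le T,\,z}|(\Phi^i\nu^i)_t(z)|\le\zeta_i,\qquad\sum_{t<T}\nu^i_t\le T\zeta_i,\qquad\text{where }\zeta_i=O(H\sqrt{\gamma_i\iota}).$$

Let $\mu=\min\{0,\min_{t\le T,z}e^i_t(z)\}$. Since $e^i_0\ge0$ and $h^i\ge0$, equation (5) gives $\mu\ge\beta\mu-\zeta_i$. Hence $(1-\beta)w^i_t\ge-\zeta_i$ for $t\le T$.

Dividing (5) by $\gamma_i$ and summing gives
$$\sum_{t<T}\big[e^i_t(Z^i_t)-h^i_t-\beta w^i_{t+1}-\nu^i_t\big]=\frac1{\gamma_i}\sum_z\big(e^i_0(z)-e^i_T(z)\big)\le\frac{2HN}{\gamma_i}.$$
Insert (4) with $g^i_t=0$, and use (1). With $R_i=O(HN/\gamma_i+T\zeta_i)$, we obtain
$$\sum_{t<T}\Delta^{\rm lo}_t\le\sum_{t<T}\Delta^{\rm gl}_t+R_{\rm lo},\qquad\sum_{t<T}\Delta^{\rm gl}_t\le\beta\sum_{t<T}\Delta^{\rm lo}_t+R_{\rm gl}.$$
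Each sum is therefore at most $H(R_{\rm lo}+R_{\rm gl})$. ∎

### C. Missing Proofs in Section V

*Proof of Theorem 5(a).* Let $E_i=\limsup_t\max_ze^i_t(z)\ge0$. By (4) and Lemma 9, $\Delta^i_t\le E_i+g^i_t+o(1)$. Equations (1) and (6) give
$$E_{\rm lo}\le E_{\rm gl}+\beta E_{\rm lo},\qquad E_{\rm gl}\le\beta E_{\rm lo}+\beta E_{\rm gl}.$$
Thus $(1-\beta)^2E_{\rm lo}\le\beta E_{\rm lo}$. For $\beta<\beta_*$ we have $\beta<(1-\beta)^2$, so $E_{\rm lo}=E_{\rm gl}=0$. ∎

*Proof of Theorem 5(b).* Put $\sigma=\sqrt\beta$. The states are $\mathbb Z_m$ and the actions are $a,b\in\{0,1\}$. LA's reward is $-a+\sigma b$, and the next state is $s+1-a-b$.

Equivalently, the agents alternately move a token on a cycle of $2m$ positions. The mover either advances for free or retreats and pays $1$ to the other. Each move discounts the future by $\sigma$.

*Best replies.* Since $\beta>\beta_*$, we have $U=\sigma/(1-\sigma^2)>1$. Choose $m$ with $U-1>\sigma^{2m-2}U$. Suppose that one agent retreats only at position $0$, and consider the reply that retreats only at position $1$.

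Its value is $\sigma^{2l}U$ at position $-1-2l$ for $0\le l\le m-2$, and $U-1$ at position $1$. Advancing at position $1$ would give only $\sigma^{2m-2}U$. Retreating at another position, of value $v>0$, would give $-1+\sigma^2v<v$. So this reply is uniquely optimal, with some action gap $\Gamma>0$. Alternating best replies therefore move the retreat position around the cycle forever.

*Step sizes.* We use the single-agent theorem [2], [3]: in a finite discounted MDP, Q-learning under Assumption 1 converges almost surely to the optimal Q-function.

Divide time into blocks $k=0,1,\dots$, in which the agents are alternately *active* and *passive*. In block $k$ both explore with probability $\varepsilon_0/(k+1)$. The active agent uses the step size $a_k/(t+1)$ and the passive agent uses $a_{k+1}/(t+1)$, where $1=a_0\ge a_1\ge\cdots$. Each agent's step size is then nonincreasing and square summable.

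Choose $\varepsilon_0$ so small that the opponent's exploration changes the best-reply Q-functions above by at most $\Gamma/8$. Initialize the first passive agent at one of these Q-functions.

Suppose that $a_k$ and the earlier blocks have been fixed. While the passive agent's greedy policy is unchanged, the active agent faces a fixed MDP and satisfies Assumption 1. There are finitely many possible earlier histories. We can therefore choose a deterministic block length such that, with conditional probability at least $1-2^{-k-2}$:

- the active table ends within $\Gamma/4$ of the best-reply Q-function;
- every active entry receives total step size at least $1$.

Then choose $a_{k+1}\le a_k$ so small that the passive table moves by at most $\Gamma/8$ in this block. That table stays within $3\Gamma/8$ of a best-reply Q-function, so its greedy policy is indeed unchanged.

All blocks succeed with probability at least $\frac12$. On this event Assumptions 1 and 2 hold, and the greedy policies cycle with action gaps at least $\Gamma/4$. Hence the tables do not converge. ∎

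*Proof of Theorem 6.* Put $L=1/(1-\beta^2)\in(H/2,H)$ and $D=L/4$. The states are $1$ and $2$, and new episodes start in a uniformly random state. LA chooses *stop* or *play*. Stop ends the episode with reward $0$ and leaves GA no choice. After play, GA has two actions.

- *Keep:* LA receives $-1$. With probability $\beta$ the episode continues in the same state, and otherwise it ends.
- *Pass:* LA receives $D$, and the episode continues in the other state.

The value of the game is $0$, and play is a mistake of size $1$.

All entries for stop start at $0$ and stay there. Write $x_s$ for LA's entry for play in state $s$, and $k_s,p_s$ for GA's entries for keep and pass. LA breaks ties in favour of stop. Initialize
$$x_1=D/2,\qquad x_2=0,\qquad k_2=L/2,\qquad k_1=p_1=p_2=3.$$
All entries remain bounded by $DH$ in absolute value. Shift the clock and the visit counts so that they start at $n_0$. No count then exceeds the time.

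Call $\ell_s=\min(k_s,p_s)$ the *level* of state $s$. GA updates only a larger entry, so levels never increase. In particular, $\ell_s\le3$.

Call a time $T$ *1-ready* if
$$x_1\ge D/2,\qquad -T^{-1/2}\le x_2\le0,\qquad k_2\ge L/2,$$
and both play counts are at least $T/(5H)$. Define *2-ready* symmetrically. The initial time is 1-ready. Below, all constants depend only on $\beta$ and $\kappa$.

**Claim.** *Let $T$ be a sufficiently large 1-ready stopping time at which both levels are at least $2$. Let $T'$ be the next time at which $x_1\le0$. With conditional probability at least $1-1/T$, the time $T'$ is 2-ready, $10HT\le T'\le KT$ for a constant $K$, and the levels fall by only $O(T^{-1/5})$.*

*Concentration.* Take $K=5He^{DH+1}$ and $\delta=T^{-1/5}$. On $[T,KT]$, GA's step sizes are $\Theta(T^{-3/4})$, LA's step sizes for play are $\Theta(1/T)$, and the exploration rate is $\Theta(T^{-1/8})$.

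The *drift* of an update is its conditional mean given both actions, divided by the step size. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ the following hold on every subinterval of $[T,KT]$:

- each entry changes by the step-size-weighted sum of its drifts, up to $\delta$;
- the numbers of visits to each state, and of plays in it, equal the sums of their conditional probabilities, up to $T^{0.55}$.

We work on this event. If an entry has nonnegative drift whenever it is below $b$, it stays above $\min(b,\text{its starting value})-O(\delta)$. To see this, start the first estimate at the last time the entry was at least this minimum. We call this the *barrier property*.

Every round changes the state with probability at least $1/(2H)$. Hence an interval of length $n$ contains at least $n/(3H)-O(T^{0.55})$ visits to each state.

Let $s'$ be the state other than $s$, and let $\pi_s=\mathbf 1\{x_s>0\}$. By (2), the drifts of GA's entries when played are
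$$k_s:\ \ 1+\beta^2\pi_sk_s-k_s+o(1),\qquad p_s:\ \ -D+\beta\pi_{s'}\max(k_{s'},p_{s'})-p_s+o(1). \tag{10}$$
The single round in which $x_1$ becomes nonpositive may be an exception, and it contributes only $O(T^{-3/4})$.

*Stage 1: GA learns to keep in state 1.* During any initial period of $O(T^{3/4})$ rounds, $x_1$ changes by $o(1)$. While $x_2\le0$, such a period contains only $O(T^{5/8})$ plays in state $2$, so $k_2$ changes by $o(1)$. Thus GA keeps in state $2$, LA's target there is $-1$, and $x_2$ does remain nonpositive.

By (10), $k_1$ has drift at least $1/5$ when $k_1\le3L/4$. This remains true as long as $x_1>0$. By the barrier property, and because $p_1$ is updated only when $p_1\ge k_1$, the level $\ell_1$ falls by only $O(\delta)$ before $T'$.

In the initial period, $p_1$ has drift at most $-1$. Since $k_1-p_1$ is bounded, $k_1$ reaches $3L/4$ within $O(T^{3/4})$ rounds. This ends Stage 1. From then until $T'$ we have $k_1\ge L/2>3\ge p_1$, so GA keeps in state $1$.

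*Stage 2: GA learns to pass in state 2.* This stage lasts until $x_2>0$. At its start, $p_2$ equals the level $\ell=\ell_2\in[2,3]$.

From now until $T'$, equation (10) shows that $p_2$ has drift at least $1$ when $p_2\le4$, because $\beta L/2-D>6$. As before, $\ell_2$ falls by only $O(\delta)$.

During this stage, $k_2$ has drift at most $-1/2$. There are therefore $O(T^{3/4})$ keeps in state $2$, and $x_2\ge-O(T^{-1/4})$. Each keep lowers $x_2$ by $\Theta(1/T)$, and each pass raises it by $\Theta(1/T)$. So the stage ends after $O(T^{3/4})$ plays in state $2$. These take $O(T^{7/8})$ rounds, during which $x_1$ changes by $o(1)$.

Before the first pass, $k_2$ must fall from at least $L/2-o(1)$ to at most $\ell$. This takes $\Omega(T^{3/4})$ keeps. Making $x_2$ positive then takes $\Omega(T^{3/4})$ passes. At the end of the stage we therefore have $p_2\ge\ell+c$ for a constant $c>0$, while $k_2\le\ell+O(\delta)$. By the barrier property, GA passes in state $2$ from then until $T'$.

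*Stage 3: $x_1$ falls while $x_2$ rises.* LA now plays in both states, except when exploring. Its targets in state $2$ are at least $D$, so $x_2$ stays positive.

The drift of $x_1$ is $-1-x_1/L$. It is at most $-1$, and it is at least $-2$ when $x_1\le D/2$. Let the play count of state $1$ grow from $n$ to $n'$ in this stage. The corresponding step sizes sum to $\kappa\ln(n'/n)+o(1)$.

Since $x_1\le DH$, the upper bound on the drift gives $\ln(n'/n)\le DH+o(1)$. By the lower bound on visits, the stage ends before $KT$.

Since $x_1$ must fall from at least $D/2-o(1)$ to $0$, the lower bound on the drift gives
$$\ln\frac{n'}n\ge\frac D{5\kappa}\ge\frac H{40\kappa}\ge3\ln H.$$
Hence $T'\ge n'\ge H^3T/(5H)\ge10HT$. The number of plays in each state during this stage is at least
$$\frac{T'-T}{3H}-o(T)\ge\frac{T'}{5H}\ge2T.$$

In particular, the play count of state $2$ at least doubles. An update at count $N$ multiplies $(D-x_2)_+$ by at most $1-\kappa/N\le1-1/N$. The product of these factors is at most $\frac12$, so $x_2\ge D/2$ at time $T'$. At that time we also have $-O(1/T)\le x_1\le0$ and $k_1\ge L/2$. This proves the Claim.

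Now apply the Claim repeatedly, exchanging the states. The ready times grow geometrically. For large $n_0$, the failure probabilities sum to less than $\frac12$ and the total loss in each level is less than $1$. Thus the process continues forever with probability at least $\frac12$.

On this event, $x_1$ is alternately at least $D/2$ and at most $0$, so it does not converge. Between consecutive ready times $T$ and $T'$, LA stops only $O(T^{7/8})$ times. Its frequency of mistakes therefore tends to one.

Over two consecutive such periods, each of GA's keep and pass entries is visited $\Omega(T)$ times, and each stop entry is visited $\Omega(T^{7/8})$ times. This gives Assumption 1 for both agents. Assumption 2 is immediate. ∎

*Proof of Proposition 7.* Choose $c$ with $1/\lambda_{\rm gl}<c<\beta\lambda_{\rm lo}$. There is one state. LA either ends the episode with zero rewards, or pays $1$ to give GA the amount $\lambda_{\rm lo}$. In the second case, GA either ends the episode, or pays $c$ to give LA the amount $c\lambda_{\rm gl}$ and continues it. Both security values at the start of a round are $0$, and the gains are $\lambda_{\rm lo}$ and $\lambda_{\rm gl}$.

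If both agents always give, their values are
$$\frac{c\lambda_{\rm gl}-1}{1-\beta}>0\qquad\text{and}\qquad\frac{\lambda_{\rm lo}-c}{1-\beta}>\lambda_{\rm lo}.$$
So always giving is a strict equilibrium. Start the tables at its Q-functions. Use the step sizes $(N_t+n_0)^{-3/4}$ and the exploration rate $\varepsilon_0/\ln(t+3)$. Assumptions 1–3 hold as in Corollary 2.

While the greedy actions are unchanged, each target differs from the equilibrium entry by three terms: at most $\beta$ times the current maximum error, a bias of $O(\varepsilon_0)$, and a bounded martingale difference $\xi_t$.

Fix $\delta>0$. For large $n_0$, Kolmogorov's inequality and the summation by parts in Lemma 8 give $\sup_{t,z}|(\Phi^i\xi)_t(z)|\le\delta$ for both agents with probability at least $\frac12$. By induction, all errors then stay below $(\delta+O(\varepsilon_0))/(1-\beta)$. For small $\delta$ and $\varepsilon_0$, no greedy action ever changes. ∎
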